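# On the probability that observational entropy misses its maximum under unitary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagasawa, Kato, Wakakuwa and Buscemi showed that an evolution drawn from a unitary 2-design brings the observational entropy of any sufficiently coarse observation close to its maximum with high probability. We determine how far their estimate can be improved, at order two and at higher orders. Consider dimension $d=NV$, observations whose elements have trace at least $V$, and an entropy gap $s$ with $1+2/V\le e^s\le N$. For every even $t$ and for $t=3$, we find the worst-case probability of such a gap under a $t$-design, up to a factor depending only on $t$. For the other odd orders our bounds differ by a further factor $e^{2s}$. For a fixed gap in this range, the answer at every order $t\ge2$ is therefore $\Theta(V^{-\lfloor t/2\rfloor}N^{-\lfloor t/4\rfloor})$. At order two, an explicit ensemble of Clifford circuits attains the optimum exactly for an infinite family of parameters. For designs with relative error $\varepsilon\in[1/V,1]$ and gaps of at least one bit, the answer is instead $\Theta(\varepsilon e^{-(t-1)s})$, which does not depend on the coarseness.

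## I. Introduction

Von Neumann's H-theorem [1] says that the entropy assigned to an isolated system by a macroscopic observer is nearly maximal most of the time, provided that the observer's phase cells are large. The modern version of this entropy, defined for arbitrary measurements, is called *observational entropy* [2–4]. Its fluctuations in time have been bounded in Refs. [5, 6].

Nagasawa, Kato, Wakakuwa and Buscemi [7] proved counterparts of von Neumann's theorem for random evolutions. Since Haar-random unitaries cannot be produced efficiently, they give particular weight to unitary designs. For an $\varepsilon$-approximate 2-design $\mathcal E$ in dimension $d$, any state $\rho$ and any POVM $\boldsymbol P$, their Theorem 3 reads

$$
\mathbb P_{\mathcal E}\{S_{\boldsymbol P}(U\rho U^\dagger)\le(1-\delta)\log d\}\le\frac{4(1+\varepsilon)}{\delta\,\kappa^3\,d\log d},\qquad \kappa=\frac1d\min_x\operatorname{Tr}P_x. \tag{1}
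$$

Their proof also gives a bound for every order $t$. They do not prove lower bounds. It is thus unclear how much of the distance between (1) and their exponentially small Haar estimate is due to the designs, and how much to the proof.

Several earlier works bear on this question. Dall'Arno's bound on the accessible information of 2-designs [8] already implies that the *mean* entropy is within one bit of its maximum for every POVM. Low [9] developed large deviation bounds for designs and showed, by considering the least likely element of a design, that they are optimal up to a constant power. Cotler, Hunter-Jones and Ranard [10] obtained upper bounds on fluctuations of subsystem entropies from centered moments of the purity. Hung [11] recently found the optimal accuracy with which a design reproduces the law of a single output probability, and deduced a Chebyshev bound for the Shannon entropy in a fixed basis. To our knowledge, the order of magnitude of the optimal bound in (1) has not been determined at any order.

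Here we determine it for all even $t$ and for $t=3$, jointly in the dimension, the coarseness and the entropy gap. For a fixed gap we determine it for all $t\ge2$. The upper bounds follow the moment method of Refs. [9, 10], with test polynomials that must change with the size of the gap.

Most of the work is in the lower bounds. We start from the duality between moment matching and nonnegative polynomials, familiar from limited independence [12, 13], and from a multivariate version of Hung's embedding of scalar distributions into designs. The new step is a bound on how fast a nonnegative symmetric polynomial of the outcome probabilities can grow.

Section II fixes the notation. Section III treats order two, where an exact answer is available. Section IV treats general orders and designs with relative error. The proofs are in the appendices.

## II. Background

We consider a system of dimension $d\ge2$ and a POVM $\boldsymbol P=\{P_x\}$ with finitely many nonzero elements. Logarithms are natural and $\|\cdot\|$ is the operator norm. Unless stated otherwise, the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the order $t$ of the design.

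### A. Observational entropy

For the evolved state $\sigma=U\rho U^\dagger$, let

$$
p_x=\operatorname{Tr}[P_x\sigma],\qquad q_x=\operatorname{Tr}[P_x]/d,\qquad r_x=p_x/q_x .
$$

The observational entropy is $S_{\boldsymbol P}(\sigma)=-\sum_xp_x\log(p_x/\operatorname{Tr}P_x)$. Its distance from the maximum is the *entropy gap*

$$
\Delta=\log d-S_{\boldsymbol P}(\sigma)=\sum_xp_x\log r_x .
$$

**Definition 1.** For $1\le V\le d$, a POVM is *$V$-coarse* if $\operatorname{Tr}P_x\ge V\|P_x\|$ for all $x$. We write $N=d/V$.

Every POVM is $V$-coarse with $V=\max\{1,\kappa d\}$. The basic example is a PVM with $N$ cells of rank $V$, but in general the number of outcomes may exceed $N$. For a $V$-coarse POVM we have $r_x\le N$, so $\Delta\le\log N$.

### B. Unitary designs

An ensemble $\mathcal E$ is a finitely supported probability distribution on the unitary group. Let $\Phi_{\mathcal E}(A)=\mathbb E_{\mathcal E}[U^{\otimes t}AU^{\dagger\otimes t}]$, and let the subscript $H$ denote the Haar measure. The ensemble is

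* an *exact $t$-design* if $\Phi_{\mathcal E}=\Phi_H$;
* an *$\varepsilon$-approximate $t$-design*, in the sense used in Ref. [7], if $\|\Phi_{\mathcal E}-\Phi_H\|_\diamond\le t!\,\varepsilon/d^{2t}$;
* a *$t$-design with relative error $\varepsilon$* [14] if $(1-\varepsilon)\Phi_H\le\Phi_{\mathcal E}\le(1+\varepsilon)\Phi_H$ in the completely positive order.

The best possible replacement for the right-hand side of (1), for exact designs of order $t$, is

$$
W_t(N,V,s)=\sup\ \mathbb P_{\mathcal E}\{\Delta\ge s\}.
$$

The supremum runs over exact $t$-designs, initial states and $V$-coarse POVMs in dimension $d=NV$. Throughout, we put

$$
K=e^s,\qquad k=\lfloor t/2\rfloor,\qquad m=\lfloor t/4\rfloor .
$$

The event in (1) corresponds to $K=d^\delta$. All our lower bounds use PVMs with cells of rank $V$. The results are therefore unchanged if the supremum is restricted to $\kappa\ge V/d$.

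## III. The entropy gap under 2-designs

At order two, the upper bound is a second-moment estimate of the kind used in Refs. [8, 10]. The point of our first theorem is that a standard design attains it with equality.

**Theorem 1 (Order two).** *For $1\le V\le d$ and $s>0$,*

$$
W_2(N,V,s)\le\frac{N-1}{(d+1)(K-1)} . \tag{2}
$$

*Equality holds if $K$ is a power of two, $d=K^n$ and $N=K^\ell$, with integers $1\le\ell\le n/2$. It is then attained by Chau's Clifford 2-design [15, 16], the initial state $|0\cdots0\rangle$, and a joint measurement of commuting Pauli operators.*

The proof is in Appendix A. In the notation of (1), the bound gives

$$
\mathbb P_{\mathcal E}\{S_{\boldsymbol P}(U\rho U^\dagger)\le(1-\delta)\log d\}\le\frac1{\max\{1,\kappa d\}\,(d^\delta-1)}
$$

for exact 2-designs. The condition $\min_x\operatorname{Tr}P_x\gg d^{2/3}$ of Ref. [7] is thus not needed for convergence, and coarseness affects only the rate. The equality cases have $V\ge\sqrt d$, which is the range associated in Ref. [7] with von Neumann's condition.

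Consider the numerical example of Ref. [7]: 128 qubits, POVM elements of trace at least $2^{90}$, and an entropy of at most 124 bits. The estimate quoted there is $2^{-11}$. Applying Theorem 1 with $K=16$, first for $N=2^{38}$ and then for $N=2^{36}$, shows that the worst case over exact 2-designs lies between $2^{-96}$ and $2^{-93}$.

## IV. The entropy gap under designs of arbitrary order

Define

$$
B_2=\frac1{V(K-1)},\qquad B_3=\frac1{VK(K-1)},\qquad
B_t=\frac{\min\{K^2/N,\ (K^2/N)^{m}\}}{[VK(K-1)]^{k}}\quad(t\ge4). \tag{3}
$$

**Theorem 2 (Arbitrary order).** *Let $t\ge2$, $N\ge2$ and $V\ge1$ be integers, and let $1+2/V\le K\le N$.*

*(i) We have $W_t(N,V,s)\lesssim B_t$. For $\varepsilon$-approximate $t$-designs the same bound holds with an additional factor $1+\varepsilon$.*

*(ii) For every pure state and every PVM with $N$ cells of rank $V$, there is an exact $t$-design such that*

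$$
\mathbb P_{\mathcal E}\{\Delta\ge s\}\gtrsim
\begin{cases}B_t,& t\text{ even or }t=3,\\ B_t/K^2,& t\ge5\text{ odd}.\end{cases}
$$

*In particular, $W_t\asymp B_t$ for every even $t$ and for $t=3$.*

The two parts are proved in Appendices B and C. Under a 2-design the mean gap is at most $\log(1+1/V)$, by (5) and (6) below. The range of $K$ therefore extends from just above this value to the largest possible gap.

### A. Large systems

First fix $s$ and allow the constants to depend on it. For all $t\ge2$, and all $N,V$ allowed by Theorem 2,

$$
W_t\asymp V^{-\lfloor t/2\rfloor}N^{-\lfloor t/4\rfloor}. \tag{4}
$$

The first values are as follows.

| $t$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 |
|---|---|---|---|---|
| $W_t$ | $1/V$ | $1/(Vd)$ | $1/(V^2d)$ | $1/(V^2d^2)$ |

The two periods have different origins. Each ratio $r_x$ fluctuates on the scale $V^{-1/2}$, and it takes two orders to see this. The cells also fluctuate almost independently, so that the mean square fluctuation is itself concentrated, and it takes four orders to see that. The lower bound shows that no other consequence of the design property improves the estimate.

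Next let the gap be extensive, with $K=d^\delta$, $N=d^a$ and fixed $0<\delta\le a\le1$. For large $d$,

$$
W_2\asymp d^{-(1-a+\delta)},\qquad W_3\asymp d^{-(1-a+2\delta)},
$$

and for even $t\ge4$,

$$
W_t\asymp d^{-k(1-a+2\delta)-\max\{a-2\delta,\ m(a-2\delta)\}} .
$$

The third moment, which gains nothing in (4), now gains a factor $d^{-\delta}$. For even $t\ge8$ the exponent has a kink at $\delta=a/2$, where the gap is half of its largest value.

### B. Designs with relative error

Ref. [7] motivates designs in part by the fact that shallow circuits generate them. The local circuits of Ref. [17] reach relative error $\varepsilon$ on $n$ qubits in depth $O(\log(n/\varepsilon))$ for fixed $t$. At polylogarithmic depth this guaranteed error is far larger than $1/V$ whenever $V$ is a positive power of $d$. The answer in this regime is different.

**Theorem 3 (Relative error).** *Let $t\ge2$, $N\ge2$ and $V\ge1$ be integers. Let $2\le K\le N$ and $1/V\le\varepsilon\le1$. Over $t$-designs with relative error $\varepsilon$, initial states and $V$-coarse POVMs,*

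$$
\sup\ \mathbb P_{\mathcal E}\{\Delta\ge s\}\asymp\varepsilon\,e^{-(t-1)s}.
$$

The proof is in Appendix D. Once $V\ge1/\varepsilon$, further coarseness is of no help.

In particular, (1) does not extend to this notion of approximation. For $N=K=d^\delta$ and constant $\varepsilon$, the worst case at order two is of order $d^{-\delta}$. If $\delta<1/4$ and $d$ is large, this exceeds the right-hand side of (1). This is a statement about what the design property guarantees; a particular circuit ensemble may do better.

## V. Conclusions

We have found the optimal form of the design estimate of Ref. [7], up to constants, for all even orders and for order three, and for all orders when the gap is fixed. At order two the optimum is attained exactly, for infinitely many parameters, by a well-known Clifford ensemble.

Two questions remain. For odd $t\ge5$ and growing gaps our bounds do not match in general, and Remark 1 shows that $B_t$ is not always the answer there. Also, the designs in Theorem 2 are obtained by convex duality, and we do not know whether they can be implemented efficiently.

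## Appendix A: The exact optimum at order two (Proof of Theorem 1)

In all the appendices we write

$$
M_j=\sum_xq_x(r_x-1)^j,\qquad \mu_j=\mathbb E_HM_j .
$$

By Jensen's inequality, $\sum_xq_xr_x^j=\sum_xp_xr_x^{j-1}\ge e^{(j-1)\Delta}$ for $j\ge2$. Hence

$$
\Delta\ge s\quad\Longrightarrow\quad\sum_xq_xr_x^j\ge K^{j-1}\quad\text{and}\quad M_2\ge K-1 . \tag{5}
$$

*Upper bound.* For a pure state, $\mathbb E_Hp_x^2=[(\operatorname{Tr}P_x)^2+\operatorname{Tr}P_x^2]/[d(d+1)]$. Coarseness gives $\operatorname{Tr}P_x^2\le(\operatorname{Tr}P_x)^2/V$. Therefore

$$
\mu_2=\sum_x\frac{\mathbb E_Hp_x^2}{q_x}-1\le\frac{d+N}{d+1}-1=\frac{N-1}{d+1}<\frac1V . \tag{6}
$$

Since $M_2$ is convex in $\rho$, this also holds for mixed states. A 2-design reproduces the mean of $M_2$, so (5) and Markov's inequality give (2).

*Equality.* Label the computational basis by the field $\mathbb F_d$, and the Pauli operators $T(a,b)=X_aZ_b$ by $\mathbb F_d^2$. Two of them commute if and only if $\operatorname{tr}_{\mathbb F_d/\mathbb F_2}(ab'+a'b)=0$.

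We use the following result of Chau [15], in the form of Lemmas 2–4 of Ref. [16]. For each $g\in\mathrm{SL}_2(\mathbb F_d)$ there is a Clifford unitary $U_g$ with $U_gT(v)U_g^\dagger\propto T(gv)$ for all $v$. The uniform distribution on the unitaries $U_gT(v)$ is an exact 2-design.

The state $|0\rangle$ is a joint eigenvector of the operators $T(0,b)$. For $U$ drawn from this design, $U|0\rangle$ is thus a joint eigenvector of the $T(v)$ with $v$ in the line $\Lambda=g(\{0\}\times\mathbb F_d)$. This line is uniformly distributed among the $d+1$ lines through the origin.

Regard $\mathbb F_d$ as an $n$-dimensional space over its subfield $\mathbb F_K$. The form $\operatorname{tr}_{\mathbb F_d/\mathbb F_K}(ab^K+ba^K)$ is bilinear and alternating. Since $\ell\le n/2$, it vanishes identically on some $\ell$-dimensional subspace $A$. Put

$$
\mathcal M=\{(a,a^K):a\in A\},
$$

which is a subspace of the standard scattered space of finite geometry [18]. By transitivity of the trace, the $N$ operators $T(v)$ with $v\in\mathcal M$ commute. Their joint eigenspaces form a PVM with $N$ cells of rank $V$.

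For $a\ne0$, the line through $(a,a^K)$ has slope $a^{K-1}$. Two nonzero elements $a,b$ give the same slope exactly when $a/b\in\mathbb F_K$. Thus $(N-1)/(K-1)$ lines meet $\mathcal M$ nontrivially, each in $K$ points.

If $\Lambda$ is one of these lines, then $\log_2K$ independent measured Pauli operators have definite values in $U|0\rangle$. The state then occupies at most $N/K$ cells, so $\Delta\ge\log K$. This happens with probability $(N-1)/[(K-1)(d+1)]$, which equals the upper bound. ∎

## Appendix B: Upper bounds (Proof of Theorem 2(i))

Here $\|f\|_n=(\mathbb E_H|f|^n)^{1/n}$.

**Lemma 1.** *For any state, any $V$-coarse POVM and integers $n,j\ge2$,*

$$
\|r_x-1\|_n\le C_nV^{-1/2},\qquad \|M_j-\mu_j\|_n\le C_{n,j}\,(NV^j)^{-1/2}.
$$

*Proof.* The unitary group with the Hilbert–Schmidt metric satisfies the Poincaré inequality $\operatorname{Var}_Hf\le(C_0/d)\,\mathbb E_H|\nabla f|^2$ with an absolute constant $C_0$. This follows from the logarithmic Sobolev inequality of Ref. [19].

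Let $f$ have mean zero. Applying the inequality to $f^n$ and using Hölder's inequality gives

$$
\|f\|_{2n}^2\le\frac{C_0n^2}{d}\|\nabla f\|_{2n}^2+\|f\|_n^2 .
$$

It suffices to treat powers of two $n$. For these, induction yields, for every smooth real $f$,

$$
\|f-\mathbb E_Hf\|_n\le C_n'\,d^{-1/2}\|\nabla f\|_n. \tag{7}
$$

For Hermitian $A$ and $Y$ we have $|\operatorname{Tr}(A[Y,\sigma])|\le2\|Y\|_{\rm HS}\|A\sigma\|_{\rm HS}$. Since $\sigma^2\le\sigma$, the function $U\mapsto\operatorname{Tr}[A\sigma]$ has squared gradient at most $4\operatorname{Tr}[\sigma A^2]$.

For $A=P_x/q_x$ we have $A^2\le NA$, so $|\nabla r_x|^2\le4Nr_x$. By (7),

$$
\|r_x-1\|_n\le2C_n'V^{-1/2}(1+\|r_x-1\|_n)^{1/2}.
$$

Since $V\ge1$, this implies the first claim.

At any given $U$, the gradient of $M_j$ is $j$ times that of $\operatorname{Tr}[A\sigma]$, where $A=\sum_xa_xP_x$ and $a_x=(r_x-1)^{j-1}$ is held fixed. Moreover,

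$$
\sum_xa_x^2P_x-A^2=\sum_x(a_x-A)P_x(a_x-A)\ge0 .
$$

It follows that $|\nabla M_j|^2\le4j^2\sum_xq_xr_x(r_x-1)^{2j-2}$. The first claim, with the inequalities of Minkowski and Hölder, bounds $\|\nabla M_j\|_n$ by a constant times $V^{-(j-1)/2}$. Now use (7) and $d=NV$. ∎

We also need the polynomials $G_t=\sum_xq_xr_x^{t-2}(r_x-1)^2\ge0$. We have $G_2=M_2$, and for $t\ge3$ Jensen's inequality gives

$$
G_t\ge\sum_xp_x(r_x-1)_+^{t-1}\ge\Big(\sum_xp_x(r_x-1)\Big)^{t-1}=M_2^{t-1}.
$$

Together with Lemma 1 and (5), this shows that

$$
\mathbb E_HG_t\lesssim1/V,\qquad\text{and}\qquad G_t\ge(K-1)^{t-1}\ \text{ whenever }\Delta\ge s. \tag{8}
$$

*Proof of Theorem 2(i).* We apply Markov's inequality to nonnegative polynomials of degree at most $t$ in the $r_x$. Their means under an exact $t$-design are the Haar means.

For $t=2$, use $G_2$. For $t=3$, take the better of the bounds from $G_2$ and $G_3$. Now let $t\ge4$, and let $K_1$ be a sufficiently large constant.

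Suppose $K\le K_1$, so that $B_t\asymp N^{-m}[V(K-1)]^{-k}$. Take

$$
f=(M_2-\mu_2)^{2m}M_2^{k-2m},
$$

which has degree $2k$. Lemma 1 gives $\mathbb E_Hf\lesssim N^{-m}V^{-k}$. If $\Delta\ge s$, then $M_2\ge K-1\ge2\mu_2$ by (5) and (6), so $f\gtrsim(K-1)^k$. This gives the claim.

Suppose $K>K_1$. For $r\ge0$ we have $(r-1)^j\ge2^{-j}r^j-2$, as one checks separately for $r\ge2$ and $r<2$. Since $|\mu_j|\lesssim1$, (5) implies

$$
M_j\gtrsim K^{j-1}\quad\text{and}\quad M_j-\mu_j\gtrsim K^{j-1}\qquad(2\le j\le t,\ \Delta\ge s). \tag{9}
$$

Write $k=j_1+\dots+j_\ell$ with all $j_i\ge2$, and take $f=\prod_i(M_{j_i}-\mu_{j_i})^2$. By Lemma 1 and Hölder's inequality, $\mathbb E_Hf\lesssim N^{-\ell}V^{-k}$. By (9), $f\gtrsim K^{2k-2\ell}$ whenever $\Delta\ge s$. Hence

$$
\mathbb P_{\mathcal E}\{\Delta\ge s\}\lesssim(VK^2)^{-k}(K^2/N)^\ell .
$$

Both $\ell=1$ and $\ell=m$ are possible, and the better choice gives $B_t$.

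Finally, $\|P_x/q_x\|\le N$. Each polynomial used above therefore equals $\operatorname{Tr}[A\sigma^{\otimes t}]$ for an operator with $\|A\|\lesssim N^t$. Under an $\varepsilon$-approximate design its mean changes by $O(\varepsilon d^{-t})$. Each upper bound that we used for a Haar mean is $\gtrsim d^{-k}$, so this costs a factor $O(1+\varepsilon)$. ∎

## Appendix C: Extremal designs (Proof of Theorem 2(ii))

Fix $\rho=|\psi\rangle\langle\psi|$ and a PVM with $N$ cells of rank $V$. As $U$ varies, the vector $r(U)=(r_x)$ fills the simplex

$$
\Sigma=\Big\{r\in[0,\infty)^N:\ \sum_xr_x=N\Big\},
$$

and $\Delta$ is a symmetric function on $\Sigma$. Call a real symmetric polynomial $f$ of degree at most $t$ *admissible* if $f\ge0$ on $\Sigma$ and $\mathbb E_Hf=1$.

We first show that a point at which all admissible polynomials are small can be given a large weight in a design. We then bound their growth.

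### 1. From polynomials to designs

Given $r^*\in\Sigma$, choose $U_*$ with $r(U_*)=r^*$. Let $g$ be Haar distributed on the group of unitaries that permute the cells. Let $h$ be independent of $g$ and Haar distributed on the group of unitaries that commute with $\rho$. Denote the law of $gU_*h$ by $\nu$. On its support, $r(U)$ is a permutation of $r^*$.

**Lemma 2.** *Let $0<w<1$. If $f(r^*)\le1/w$ for every admissible $f$, then some exact $t$-design has $\Delta=\Delta(r^*)$ with probability at least $w$.*

*Proof.* Let $\mathcal F$ consist of the real-valued functions in the complex span of the functions $U\mapsto\operatorname{Tr}[BU^{\otimes t}AU^{\dagger\otimes t}]$. This space is finite dimensional and contains the constants. An ensemble is an exact design if and only if it reproduces the Haar mean on $\mathcal F$.

For $\omega\in\mathcal F$, let $\bar\omega(U)=\mathbb E_{g,h}\,\omega(gUh)$. We apply Schur–Weyl duality within each block. Averaging over $h$ turns $A$ into a combination of permutation operators multiplied by tensor products of $\rho$ and $\mathbb 1$. Averaging over $g$ turns $B$ into a combination of permutation operators multiplied by tensor products of the $P_x$.

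Each resulting trace is a product of traces of words in the $P_x$ and $\sigma$, with at most $t$ letters $\sigma$ in total. Since $\sigma$ has rank one and the $P_x$ are orthogonal projections, this product is a multiple of a monomial of degree at most $t$ in the $p_x$. Also, $\bar\omega$ is invariant under permutations of the cells. So $\bar\omega(U)=f(r(U))$ for a real symmetric polynomial $f$ of degree at most $t$, and

$$
\mathbb E_H\omega=\mathbb E_Hf,\qquad\mathbb E_\nu\omega=f(r^*).
$$

If $\omega\ge0$ is not identically zero, then $f$ is a positive multiple of an admissible polynomial. By hypothesis, $(\mathbb E_H-w\mathbb E_\nu)/(1-w)$ is therefore a positive normalized functional on $\mathcal F$. By the separating hyperplane theorem, it lies in the convex hull of the point evaluations, which is compact. It is thus the mean over a finite ensemble.

By Carathéodory's theorem, $\mathbb E_\nu$ agrees on $\mathcal F$ with the mean over a finite ensemble contained in the support of $\nu$. Mixing the two ensembles with weights $1-w$ and $w$ gives the design. ∎

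### 2. Growth of admissible polynomials

Let $\Gamma$ be a gamma variable of shape $V$ and scale one. Put $\xi=(\Gamma-V)/\sqrt V$ and $\gamma_j=\mathbb E\xi^j$. As $V\to\infty$, the law and the moments of $\xi$ converge to those of a standard normal variable, which we regard as the case $V=\infty$. In particular, each $\gamma_j$ is bounded uniformly in $V$.

Writing $\langle\cdot\rangle$ for the arithmetic mean over coordinates, we use the variables

$$
X_x=\sqrt V(r_x-1),\qquad y_j=\sqrt N\,(\langle X^j\rangle-\gamma_j)\quad(2\le j\le t).
$$

The simplex is described by $\langle X\rangle=0$ and $X_x\ge-\sqrt V$. For vectors, $|\cdot|$ now denotes the maximum norm.

**Lemma 3.** *There are $\eta,L,N_0>0$, depending only on $t$, with the following property. Let $n\ge N_0$ and $|b_j-\gamma_j|\le\eta$ for $1\le j\le t$. Then some $X\in[-L,L]^n$, with all $X_x\ge-\sqrt V$, has $\langle X^j\rangle=b_j$ for $1\le j\le t$.*

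*Proof.* First fix $V\in\mathbb N\cup\{\infty\}$. Gaussian quadrature for the law of $\xi$ gives distinct nodes $a_1,\dots,a_t>-\sqrt V$ and positive weights $\lambda_i$ with $\sum_i\lambda_ia_i^j=\gamma_j$ for $0\le j\le t$.

The Jacobian $(j\lambda_ia_i^{j-1})_{1\le i,j\le t}$ of the moments with respect to the nodes is invertible, being a rescaled Vandermonde matrix. By the implicit function theorem, for all weights $\lambda'$ near $\lambda$ and all $b$ near $\gamma$, there are nodes $a'$ near $a$ with $\sum_i\lambda_i'(a_i')^j=b_j$. For large $n$, choose $\lambda_i'=n_i/n$ with integers $n_i$ summing to $n$, and repeat $a_i'$ exactly $n_i$ times.

This proves the claim with constants depending on $V$. By convergence of the moments, the constants for $V=\infty$ serve for all large $V$ after $\eta$ is halved. Only finitely many values of $V$ remain. ∎

**Lemma 4.** *After increasing $N_0$, the following statements hold uniformly in $V$.*

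*(a) If $N\ge N_0$, every polynomial $F$ of degree at most $t$ in $y_2,\dots,y_t$ has coefficients $O(\mathbb E_H|F(y)|)$.*

*(b) If $2\le N<N_0$, every admissible $f$ is $O(1)$ on the set $\{\langle X\rangle=0,\ |X|\le1\}$.*

*Proof.* A Haar-random vector is a normalized complex Gaussian vector. Under the Haar measure we may therefore write

$$
X_x=\frac{\xi_x-\langle\xi\rangle}{1+\langle\xi\rangle/\sqrt V}, \tag{10}
$$

where the $\xi_x$ are independent copies of $\xi$.

Suppose (a) fails. Then there is a sequence of triples $(N,V,F)$ along which $N\to\infty$, the largest coefficient of $F$ has modulus one, and $\mathbb E_H|F(y)|\to0$. Passing to a subsequence, we may assume $F\to F_*\ne0$ and $V\to V_*\in\mathbb N\cup\{\infty\}$.

By Lyapunov's central limit theorem, the variables $\zeta_j=\sqrt N(\langle\xi^j\rangle-\gamma_j)$, $1\le j\le t$, converge jointly to a Gaussian vector. Its covariance is that of $(\xi,\dots,\xi^t)$ at $V_*$, which is nonsingular because $\xi$ has a density. Expanding (10) gives

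$$
y_j=\zeta_j-j\big(\gamma_{j-1}+\gamma_j/\sqrt V\big)\zeta_1+o(1)
$$

in probability. So $y$ converges in law to a nondegenerate Gaussian vector $Y$. Fatou's lemma gives $\mathbb E|F_*(Y)|=0$, which is impossible.

For (b), fix $N$ and apply the same argument to polynomials on the hyperplane $\langle X\rangle=0$. For each finite $V$, the vector $X$ has a density on this hyperplane. By (10), so does its limit as $V\to\infty$. ∎

Give $y_j$ the weight $j$. Every symmetric polynomial is a polynomial in the power sums. On the hyperplane $\langle X\rangle=0$, an admissible $f$ can therefore be written as $F(y)$, where every monomial of $F$ has total weight at most $t$.

The ordinary degree of $F$ can be as large as $\lfloor t/2\rfloor$. The next lemma shows that positivity restricts its growth further.

**Lemma 5.** *Let $N\ge N_0$ and let $f=F(y)$ be admissible. Then all coefficients of $F$ are $O(1)$, and:*

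*(a) for each fixed $R$, we have $|F(y)|\le C_{t,R}(1+|y|)^{2m}$ whenever $|y|\le R\sqrt N$;*

*(b) for $j>t/2$, the coefficient of the linear monomial $y_j$ is $O(N^{-1/2})$.*

*Proof.* The bound on the coefficients is Lemma 4(a). By Lemma 3 with $b_1=0$, every point of the box $|y|\le\eta\sqrt N$ comes from a point of $\Sigma$. Thus $F\ge0$ on this box, and there

$$
0\le F(y)\le\sum_{\text{signs}}F(\pm y_2,\dots,\pm y_t).
$$

Only monomials with all exponents even survive on the right. Each variable has weight at least two, so such a monomial has degree at most $2\lfloor t/4\rfloor$. This proves (a) on the box.

Dilating a box by a fixed factor increases the supremum of a polynomial of bounded degree by at most a constant factor. Hence $|F(y)|\le C_{t,R}N^m$ for $\eta\sqrt N<|y|\le R\sqrt N$, which completes (a).

For $j>t/2$, the restriction of $F$ to the $y_j$ axis is affine. It is nonnegative at $\pm\eta\sqrt N$ and is $O(1)$ at zero. This gives (b). ∎

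### 3. Choice of the low-entropy point

*Proof of Theorem 2(ii).* By Lemma 2, it suffices to find $r^*$ with $\Delta(r^*)\ge s$ at which every admissible $f$ is $O(1/B_t)$, or $O(K^2/B_t)$ if $t\ge5$ is odd. Let $K_0\ge\max\{4,2N_0\}$ be a constant with $|\gamma_j|/(K_0-1)\le\eta$ for all $V$ and all $j\le t$.

We repeatedly use the fact that a univariate polynomial of degree at most $t$, bounded by $A$ on $[-1,1]$, has coefficients $O(A)$.

**Small gaps: $K<K_0$.** Here $1/B_t\asymp N^m[V(K-1)]^k$ for every $t\ge2$.

Let $r^\flat\in\Sigma$ be constant on $\lfloor N/\max\{K,2\}\rfloor$ cells and zero elsewhere. Its nonzero value $K'$ satisfies $\max\{K,2\}\le K'\le2K_0$. Put

$$
r^*=1+\lambda(r^\flat-1),\qquad\lambda=\min\{1,\sqrt{2s}\}.
$$

If $\lambda=1$, then $\Delta(r^*)=\log K'\ge s$. Otherwise $\sum_x|p_x-q_x|=2\lambda(1-1/K')\ge\lambda$, and Pinsker's inequality gives $\Delta(r^*)\ge\lambda^2/2=s$.

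The corresponding vector $X^*$ satisfies $|X^*|\le z$, where $z=2K_0\sqrt{2V(K-1)}\ge1$. Let $Q(\theta)=\sum_{i\le t}a_i\theta^i$ be the value of $f$ at $X=\theta X^*/z$. For $|\theta|\le1$ we have $|X|\le1$, so $|y|\lesssim\sqrt N$. Lemma 5(a), or Lemma 4(b) if $N<N_0$, gives $|a_i|\lesssim N^m$.

For even $t$ it follows that $f(r^*)=Q(z)\lesssim N^mz^{2k}\asymp1/B_t$.

For odd $t$, the point with $\theta=-z/K'$ lies in $\Sigma$. The inequality $Q(-z/K')\ge0$ gives $a_tz^t\le CN^mz^{t-1}$, and the same bound on $Q(z)$ follows.

**Large gaps: $K\ge K_0$.** Let $n=\lfloor N/K\rfloor$. Replacing $K$ by $N/n\in[K,2K]$ increases the gap and changes $B_t$ by at most a constant factor. So assume $K=N/n$. Let $r^*$ equal $K$ on the first $n$ cells and zero elsewhere. Then $\Delta(r^*)=\log K$.

We approach $r^*$ from a point whose power sums look typical. Let $X^0$ vanish on the first $n$ cells. On the other $N-n\ge N_0$ cells, choose it by Lemma 3 with $b_j=\gamma_j/(1-1/K)$. The corresponding point $r^0$ lies in $\Sigma$ and has $y=0$. Define

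$$
z=K\sqrt V,\qquad\beta=\frac{\sqrt N}{K},\qquad r(\theta)=\Big(1-\frac\theta z\Big)r^0+\frac\theta z\,r^* .
$$

On the first $n$ cells, $r_x(\theta)=1+\theta(K-1)/z$. On the others, $r_x(\theta)=(1-\theta/z)r_x^0$. Thus $r(\theta)\in\Sigma$ for $-\sqrt V\le\theta\le z$.

Let $|\theta|\le1$. The first $n$ cells, which form a fraction $1/K$ of the total, have $|X_x(\theta)|\le1$. On the others,

$$
|X_x(\theta)-X_x^0|\le\frac{L+\sqrt V}{z}\le\frac{L+1}{K}.
$$

Each $\langle X^j\rangle$ therefore moves by $O(1/K)$, and

$$
|y(\theta)|\lesssim\beta\qquad(|\theta|\le1). \tag{11}
$$

Write $Q(\theta)=f(r(\theta))=\sum_{i\le t}a_i\theta^i$, so that $f(r^*)=Q(z)$. By (11) and Lemma 5(a),

$$
|a_i|\lesssim\max\{1,\beta\}^{2m}. \tag{12}
$$

Since $y_j(\theta)$ has degree at most $j$, (11) also gives $|y_j(z)|\lesssim\beta z^j$. Finally, we have

$$
\beta z=\sqrt d\ge1,\qquad\beta^2\ge\frac1K=\frac{\beta}{\sqrt N},\qquad \frac1{B_t}\asymp z^{2k}\max\{\beta^2,\beta^{2m}\}\quad(t\ge4). \tag{13}
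$$

We now distinguish four cases.

*Even $t\ge4$.* If $\beta\ge1$, then (12) gives $Q(z)\lesssim\beta^{2m}z^{2k}$, as required. If $\beta<1$, split

$$
F(y)=F(0)+\sum_{j=2}^kc_jy_j+F_1(y).
$$

The remainder $F_1$ consists of the nonlinear terms and the linear terms with $j>t/2$. By Lemma 5, (11) and (13), $|F_1(y(\theta))|\lesssim\beta^2+\beta/\sqrt N\lesssim\beta^2$ for $|\theta|\le1$. This polynomial has degree at most $t$ in $\theta$. Since $\beta z^k\ge1$, we obtain

$$
Q(z)\lesssim1+\beta z^k+\beta^2z^{2k}\lesssim\beta^2z^{2k}\asymp1/B_t .
$$

*Order $t=2$.* Here $F=F(0)+c_2y_2$, and $c_2=O(N^{-1/2})$ by Lemma 5(b). So $Q(z)\lesssim1+z^2/K\lesssim VK\asymp1/B_2$.

*Order $t=3$.* Here $F$ is affine. By Lemma 5(b), $f=c_0+c_2\langle X^2\rangle+c_3\langle X^3\rangle$ with all $c_i=O(1)$. Consider the point of $\Sigma$ with $\lfloor N/4\rfloor$ zero entries and all other entries equal. With $\alpha=\lfloor N/4\rfloor/N\in[1/8,1/4]$, this point has

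$$
\langle X^2\rangle=\frac{V\alpha}{1-\alpha}\le V,\qquad
\langle X^3\rangle=-V^{3/2}\alpha\Big(1-\frac{\alpha^2}{(1-\alpha)^2}\Big)\le-\frac{V^{3/2}}9 .
$$

Nonnegativity of $f$ there gives $c_3\le C/\sqrt V$. At $r^*$ we have $\langle X^2\rangle=V(K-1)$ and $\langle X^3\rangle=V^{3/2}(K-1)(K-2)\ge0$. Hence $f(r^*)\lesssim VK^2\asymp1/B_3$.

*Odd $t\ge5$.* From $Q(-\sqrt V)\ge0$ and (12) we get $a_t\le C\max\{1,\beta\}^{2m}/\sqrt V$. Since $z/\sqrt V=K$,

$$
Q(z)\lesssim Kz^{2k}\max\{1,\beta\}^{2m}. \tag{14}
$$

By (13), this is $O(K/B_t)$ if $\beta\ge1$, and $O(K^2/B_t)$ in all cases. ∎

**Remark 1.** Some loss at odd orders is real. Consider the polynomial of degree five

$$
f=2(M_2-\mu_2)^2+(M_2-\mu_2)M_3+\mu_2M_4 .
$$

If $M_2\ge2\mu_2$, then $M_3\ge-M_2\ge-2(M_2-\mu_2)$, so $f\ge0$. Otherwise $M_3^2\le M_2M_4\le2\mu_2M_4$, and $f\ge0$ by the inequality of arithmetic and geometric means.

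Lemma 1 gives $\mathbb E_Hf\lesssim1/(NV^2)+1/V^3$. For large $K$, (9) gives $f\gtrsim K^3$ whenever $\Delta\ge s$. Combined with (14), this shows that $W_5\asymp B_5/K$ for large $K$ with $K^2\le N\le V$.

## Appendix D: Relative error (Proof of Theorem 3)

*Upper bound.* For $0\le j\le t$, the sum $R_j=\sum_xq_xr_x^j$ equals $\operatorname{Tr}[A\sigma^{\otimes t}]$ for some $A\ge0$. Its Haar mean is $O(1)$ by Lemma 1. Under a design with relative error $\varepsilon$, its mean therefore changes by $O(\varepsilon)$. Since $G_t=R_t-2R_{t-1}+R_{t-2}$, (8) and Markov's inequality give

$$
\mathbb P_{\mathcal E}\{\Delta\ge s\}\lesssim\frac{1/V+\varepsilon}{(K-1)^{t-1}}\lesssim\varepsilon K^{1-t}.
$$

*Lower bound.* As in Ref. [17], we compare Choi operators using the nearly flat spectrum of the Haar one. Let $|U\rangle\!\rangle=\sum_iU|i\rangle\otimes|i\rangle$ and $J_{\mathcal E}=\mathbb E_{\mathcal E}(|U\rangle\!\rangle\langle\!\langle U|)^{\otimes t}$. The relative error condition is equivalent to $(1-\varepsilon)J_H\le J_{\mathcal E}\le(1+\varepsilon)J_H$.

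All these operators are supported on the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes t}$. Under $\mathrm U(d)\times\mathrm U(d)$, this subspace has one irreducible component for each partition $\lambda$ of $t$ with at most $d$ rows. By Schur orthogonality and the hook-content formula, $J_H$ acts on that component as the scalar $t!/\prod_{(i,j)\in\lambda}(d+j-i)$. Each factor lies between $d/t$ and $td$. Hence

$$
J_H\asymp d^{-t}\,\Pi_{\rm sym}. \tag{15}
$$

Take a pure state and a PVM as in Appendix C. Let $r^*$ be constant on $\lfloor N/K\rfloor$ cells and zero elsewhere, with nonzero value $K'\in[K,2K]$. Let $\nu$ be the associated measure, on whose support $\Delta\ge s$. We claim that

$$
\|J_\nu\|\lesssim K^{t-1}d^{-t}. \tag{16}
$$

Draw $U$ from $\nu$ and write $U=|\phi\rangle\langle\psi|+U'$, where $\phi=U\psi$. Given $\phi$, the operator $U'$ is a Haar-random isometry from $\psi^\perp$ onto $\phi^\perp$. In a basis adapted to the cells, for $1\le j\le t$,

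$$
\mathbb E|\phi_i|^{2j}=\frac1{K'}\Big(\frac{K'}N\Big)^j\frac{j!}{V(V+1)\cdots(V+j-1)}\lesssim K^{j-1}d^{-j}.
$$

The law of $\phi$ is invariant under diagonal phases, so $\mathbb E(|\phi\rangle\langle\phi|)^{\otimes j}$ is diagonal in the occupation number basis. By Hölder's inequality, its eigenvalues are at most $j!\max_i\mathbb E|\phi_i|^{2j}$. Its norm is thus $O(K^{t-1}d^{-j})$ for $0\le j\le t$.

Expand $|U\rangle\!\rangle^{\otimes t}=\sum_Sv_S$, where $v_S$ has $\phi\otimes\bar\psi$ in the positions $S\subseteq\{1,\dots,t\}$ and $|U'\rangle\!\rangle$ elsewhere. The Cauchy–Schwarz inequality gives $J_\nu\le2^t\sum_S\mathbb E|v_S\rangle\langle v_S|$.

Fix $S$ with $|S|=j$ and condition on $\phi$. By (15) in dimension $d-1$, the factors containing $U'$ average to a positive operator bounded by $O(d^{-(t-j)})$ times the identity. Averaging next over $\phi$ gives $\|\mathbb E|v_S\rangle\langle v_S|\|\lesssim K^{t-1}d^{-t}$. This proves (16).

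By (15) and (16), $J_\nu\le CK^{t-1}J_H$ for a constant $C\ge1$. Mix the Haar measure and $\nu$ with weights $1-w$ and $w$, where $w=\varepsilon/(CK^{t-1})$. The mixture has relative error at most $\varepsilon$, and $\Delta\ge s$ with probability at least $w$. By Carathéodory's theorem, each of the two measures can be replaced by a finite ensemble within its support that has the same moments. ∎
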